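# Capacity maxima of the reversed-wedge perceptron at strong output bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal capacity of the spherical reversed-wedge perceptron with an adjustable threshold is analysed rigorously as a function of the gain. The fraction $f$ of negative outputs is sent to zero after the thermodynamic limit. For independent Gaussian, independent binary and exponentially correlated Gaussian inputs, the best gain improves on Gardner's capacity by the factor $1+(2P_*+o(1))/\sqrt{2\ln(1/f)}$, where $P_*$ is the Sherrington–Kirkpatrick ground-state energy. The peak has a different shape in each of the three cases, and binary inputs produce a further peak at unit gain. In this regime, neither the bias of binary inputs nor these correlations can be absorbed in a rescaling of the gain.

## I. Introduction

Replica calculations predict that a perceptron with the reversed-wedge input-output relation stores more patterns than one with the sign function [1,2]. Bollé and Verbeiren [3] extended them to biased and spatially correlated patterns. They concluded that structure in the inputs only rescales the gain $\gamma$. They also noticed numerically that, for strongly biased outputs, the capacity acquires a second maximum as a function of $\gamma$.

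We ask what becomes of these maxima as the output bias tends to one. Let $f$ be the fraction of negative outputs, $b=\sqrt{2\ln(1/f)}$, and $\alpha_G$ Gardner's capacity for the sign function [4]. For the three input ensembles above, with an adjustable threshold, we prove
$$\sup_\gamma\frac{\alpha_c}{\alpha_G}=1+\frac{2P_*+o(1)}{b}\qquad(f\to0),\tag{1}$$
where $P_*=0.763\ldots$ is the ground-state energy of the Sherrington–Kirkpatrick (SK) model. At the best gain all patterns with positive output fit on one plateau. Each remaining pattern can leave this plateau on either side, and these choices form an SK spin glass. We also compute the shape of the peak. For binary inputs we find another peak at $\gamma=1$, which violates the scaling law of [3] in the model considered there.

Variational formulas are now known for the positive-temperature free energy of non-convex spherical perceptrons with Gaussian patterns ([5]; see also [6] and references therein). Asymptotic capacity bounds exist for the negative perceptron [7]. We do not use these results and know of no earlier evaluation of the present limit. The reduction of a highly loaded Hopfield model to the SK model is due to Zhao [8], and $P_*$ gives a similar correction for cuts of sparse random graphs [9]. The separation of a few large weights is borrowed from the theory of threshold functions [10]. It also describes the non-universality of the Hopfield model [11].

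Section II defines the model and derives a necessary and a sufficient condition for storage. Section III applies them to correlated and to biased patterns. Section IV concludes.

## II. Capacity analysis

### A. The model

We take $\lfloor\alpha N\rfloor$ independent inputs $\xi^\mu\in\mathbb R^N$. Independently, each output $\zeta^\mu$ equals $-1$ with probability $f$ (a *rare* pattern) and $+1$ otherwise (a *common* pattern). The patterns are stored if there are couplings with $|J|^2=N$ and a threshold $\vartheta\in\mathbb R$ such that, for all $\mu$,
$$\zeta^\mu=g\big(N^{-1/2}J\cdot\xi^\mu+\vartheta\big),\qquad g(h)=\operatorname{sgn}[(h+1/\gamma)\,h\,(h-1/\gamma)].\tag{2}$$
The input ensembles are:

- **(G)** independent Gaussian entries with mean $m$ and variance $v$;
- **(B)** independent $\pm1$ entries with mean $m\in(-1,1)$ and variance $v=1-m^2$;
- **(C)** centred Gaussian vectors with covariance $C_{ij}=S^{|i-j|}$, $0<S<1$ [12], for which we set $v=(1-S^2)/(1+S^2)$.

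For (G) and (B) with $m\ne0$, all results also hold with $\vartheta$ fixed at zero. This is the setting of [3].

Let $\alpha_c^-$ be the supremum of the $\alpha$ for which the storage probability tends to one as $N\to\infty$. Let $\alpha_c^+$ be the infimum of those for which it tends to zero. Statements about $\alpha_c$ refer to both. The parameters $m,v,S$ are fixed, while the gain may depend on $f$. We measure it by the plateau width
$$a=1/(\gamma\sqrt v).\tag{3}$$
We say that the capacity has *excess* $\Psi$ if
$$\alpha_c=\frac1{f\,(b-\Psi+o(1))^2}\qquad(f\to0).\tag{4}$$
With $z$ standard normal, Gardner's formula reads $1/\alpha_G=\min_t\{f\,\mathbb E(t-z)_+^2+(1-f)\mathbb E(z-t)_+^2\}=f(b+o(1))^2$. So (4) means $\alpha_c/\alpha_G=1+(2\Psi+o(1))/b$.

For (G) and (B) put $x_j=(\xi_j-m)/\sqrt v$ and $w=J/\sqrt N$. Storage then asks for a unit vector $w$ and a number $\theta$ such that $w\cdot x^\mu+\theta$ lies in the interior of
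$$F=(-\infty,-a]\cup[0,a]\tag{5}$$
for rare patterns, and outside $F$ for common ones. For (C) put $x=C^{-1/2}\xi$ and $w=C^{1/2}J/|C^{1/2}J|$. The condition is the same, with $a$ replaced by
$$a(w)=a\sqrt{1+w^TDw},\qquad D=vC^{-1}-I.\tag{6}$$

Throughout, $\epsilon\in(0,1/10)$ is fixed, $f$ is small enough, and $\eta=e^{-\epsilon b/2}$. "With high probability" (w.h.p.) refers to $N\to\infty$. Terms $o(1)$ vanish as $N\to\infty$ and then $f\to0$. Constants in $O(\cdot)$ depend on neither $N$ nor $f$.

We write $\alpha=1/(f\ell^2)$ and only need $|\ell-b|\le2$. We condition on the outputs. The $n$ rare patterns are the rows of a matrix $X$, and $N/n\to\ell^2$. Adding the row $x^0=(1,\dots,1)$ gives $\hat X$.

For $k\le N$ fixed patterns, all singular values lie within $O(\sqrt k+y)$ of $\sqrt N$ with probability at least $1-2e^{-y^2}$ [13, Theorem 4.6.1]. Their overlaps with $x^0/\sqrt N$ are independent and subgaussian. Hence, for $y^2\le N$, their Gram matrix $G$, divided by $N$ and with or without $x^0$, satisfies
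$$\|G-I\|=O\big(\sqrt{(k+y^2)/N}\big)\quad\text{with probability at least }1-4e^{-y^2}.\tag{7}$$

### B. The associated spin glass

For $\sigma\in\{\pm1\}^n$ let $H(\sigma)=n^{-1/2}\sum_{\mu<\nu}z_{\mu\nu}\sigma_\mu\sigma_\nu$, with independent standard normal $z_{\mu\nu}$. Consider *costs* $c_\mu(\pm)\in[0,\infty]$, at least one of them finite at each site, and define
$$c(\sigma)=\sum_\mu c_\mu(\sigma_\mu),\qquad\Gamma(c)=\frac1n\,\mathbb E\max_\sigma[H(\sigma)-c(\sigma)].\tag{8}$$
We need two limits of $\Gamma$ as $n\to\infty$.

- $\psi(s)$ is the limit for costs $(0,s)$ at every site. It equals the SK ground-state energy in the field $s/2$, minus $s/2$.
- $\chi(r)$ is the limit when a fraction $r$ of the sites has costs $(0,0)$ and the others are frozen, with costs $(\infty,0)$. The free spins form an SK model in an independent Gaussian field.

Both exist [14] and are given by the zero-temperature Parisi formula [15]. We have $\psi(0)=\chi(1)=P_*$ and $\chi(0)=0$.

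The function $\psi$ is convex and 1-Lipschitz. It is positive: fix half of the spins at $+1$, and let each other spin choose its best sign in the field of that half. A configuration with $k$ negative spins has $\operatorname{Var}[H(\sigma)-H(1,\dots,1)]\le4k$, so the annealed bound at inverse temperature $s/4$ gives $\psi(s)\le(4/s)e^{-s^2/8}$. Thus $\psi$ decreases strictly to $\psi(\infty)=0$.

The function $\chi$ is non-decreasing. It is continuous because, by the operator norm bound on the couplings, flipping $k$ spins changes $H$ by $O(\sqrt{kn})$. Moreover,
$$r^{3/2}P_*\le\chi(r)\le\big[1-(1-r)^{3/2}\big]P_*.\tag{9}$$
For the first inequality, optimise only the couplings among free spins. For the second, bound $P_*$ from below by putting the frozen block in its own ground state and then optimising the other spins.

Uniformly for $s$ bounded and $\omega\in[0,1]$,
$$\begin{aligned}\Gamma(c)&\le\psi(s)+o(1)&&\text{if }c_\mu(+)+c_\mu(-)\ge s\text{ for all }\mu,\\ \Gamma(c)&\le\chi(1-\omega)+o(1)&&\text{if }\omega n\text{ sites have an infinite cost.}\end{aligned}\tag{10}$$
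Indeed, $\Gamma$ is convex and non-increasing in the costs, and exchanging $c_\mu(+)$ with $c_\mu(-)$ leaves it unchanged. This gives the second line. For the first, lower the costs to pairs $(y_\mu,s-y_\mu)$ with $y_\mu\in[0,s]$. The maximum over this cube is attained at a vertex, and all vertices are equivalent. The uniformity holds because monotone functions with a continuous limit converge uniformly on compact intervals.

The patterns enter through $U(\sigma)=|X^T\sigma|-\sqrt{nN}$. The next lemma is a version of the result of [8] with arbitrary costs and asymmetric entries.

**Lemma 1.** *For any deterministic costs, $\big|n^{-1}\max_\sigma[U(\sigma)-c(\sigma)]-\Gamma(c)\big|\le\epsilon$, except with a probability exponentially small in $n$, uniformly in the costs.*

*Proof.* Put $Y_j(\sigma)=(nN)^{-1/2}\sum_{\mu<\nu}x^\mu_jx^\nu_j\sigma_\mu\sigma_\nu$. Expanding $|X^T\sigma|^2$ gives
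$$\sum_jY_j=U+\frac{U^2+nN-\operatorname{tr}XX^T}{2\sqrt{nN}}.$$
The singular value bound gives $\mathbb E\max U^2=O(n^2)$. Hence $\mathbb E\max|U-\sum_jY_j|=O(n/b)$.

We now use Lindeberg's method. For one $j$ at a time, replace the products $x^\mu_jx^\nu_j$, $\mu<\nu$, by independent standard normals. This preserves the mean and covariance of the process $Y_j$ and finally produces $H$. Before and after replacement, each $Y_j(\sigma)$ has subexponential norm $O(1/b)$.

Let $\langle\cdot\rangle$ be the Gibbs average at inverse temperature $\beta=b^{1/3}$, including the costs and omitting term $j$. Put $\phi(y)=\ln\langle e^{yY_j}\rangle$. The replacement preserves $\mathbb E\phi'(0)$ and $\mathbb E\phi''(0)$. For $0\le y\le\beta$, the inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E|\phi'''(y)|\le8\,\mathbb E\big[\langle|Y_j|^3e^{yY_j}\rangle\langle e^{-yY_j}\rangle\big]=O(b^{-3}).$$
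The expected log-partition function thus changes by $O(N\beta^3/b^3)=O(n)$ in total. After division by $\beta$, it is within $n\ln2/\beta$ of the expected maximum. So the expected maxima differ by $O(nb^{-1/3})$.

Finally, $\max(U-c)$ is a convex, $\sqrt n$-Lipschitz function of $X$. Gaussian concentration, or Talagrand's inequality for bounded entries [16], completes the proof. ∎

### C. A necessary condition for storage

Given $(w,\theta,a)$, let $L$ index the $K$ largest values of $|w_j|$. Write
$$w\cdot x+\theta=t(x)+\rho\,u\cdot x,\qquad t(x)=\theta+\sum_{j\in L}w_jx_j,$$
where $u$ is a unit vector supported outside $L$ and $0\le\rho\le1$. Define
$$d_\pm(t)=\inf\{y\ge0:t\pm\rho y\in F\},\qquad\delta=a/\rho-2(b-\epsilon).$$
Call a value $t$ *bad* if $\operatorname{dist}(t,F)\le\rho(b-\epsilon)$. Any other value is of one of two kinds.

- *Inner* values lie in the open interval of length $\rho\delta$ centred at $-a/2$. They have $d_++d_-=a/\rho$.
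- *Outer* values exceed $a$. They have $d_+=\infty$.

Let $\omega$ be the probability that $t(x)$ is outer for a fresh pattern $x$. Fix $A$ with $\psi(A)<\epsilon$.

**Lemma 2.** *There is $K$ independent of $N$, with $K=0$ for Gaussian $x$, such that w.h.p. every $(w,\theta,a)$ storing the patterns has $\rho>0$ and the following properties.*

*(i) The variable $t(x)$ is bad with probability at most $\eta$. Its law is within $\eta$, in total variation, of the empirical law of $t_\mu=t(x^\mu)$ over the rare patterns.*

*(ii) With $\sigma_\mu\in\{\pm1\}$ the sign of $u\cdot x^\mu$, and $X'$ the matrix $X$ without the columns in $L$,*
$$\sum_\mu d_{\sigma_\mu}(t_\mu)\le u\cdot X^T\sigma\le|X'^T\sigma|\le n(\ell+P_*+\epsilon+o(1)).\tag{11}$$

*(iii) If $\ell=b-\Psi-5\epsilon$ with $0\le\Psi\le P_*$, then*
$$0<\delta<A,\qquad\psi(\delta)\ge\Psi+\epsilon,\qquad\chi(1-\omega)\ge\Psi+\epsilon.\tag{12}$$

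*Proof.* (i) We use the following bound [17]. For a class of sets with growth function $\Pi$, and $p\ge8/y$ independent samples, the probability that some set of measure greater than $y$ contains no sample is at most $2\Pi(2p)2^{-yp/2}$.

The sets $\{x:w\cdot x+\theta\in F\}$ are built from three half-spaces. With the common patterns as samples, Sauer's lemma gives $\Pi(2p)=e^{O(Nb^2)}$. For $y=fb^5$, the product $yp$ is of order $Nb^3$. So w.h.p. every solution obeys
$$\Pr\nolimits_x(t(x)+\rho\,u\cdot x\in F)\le fb^5.\tag{13}$$

Let $\bar\Phi$ be the normal tail function. For fixed $t$ and $\rho>0$,
$$\Pr(t+\rho z\in F)\ge\tfrac12\bar\Phi\big(\operatorname{dist}(t,F)/\rho\big).\tag{14}$$
To see this, reflect at the origin. If $t\ge0$, then $[0,a]$ is at least as likely as $[-a,0]$, so $F$ has at least half the probability of $(-\infty,a]$. If $t<0$, then $(-\infty,-a]$ is at least as likely as $[a,\infty)$, so $F$ is at least as likely as each of $[0,\infty)$ and $(-\infty,-a]$.

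Suppose that $x$ is Gaussian, or that $\|u\|_\infty\le\tau$ with $\tau=\tau(f,\epsilon)$ small enough. By (14) and the Berry–Esseen theorem, a bad $t$ leads to a field in $F$ with conditional probability at least $\frac14\bar\Phi(b-\epsilon)$. By (13), bad values then have probability $O(b^6e^{-\epsilon b})\le\eta$.

Otherwise $x$ is binary and $|w_j|>\tau\rho$ for all $j\in L$. The Kolmogorov–Rogozin inequality [18] bounds the probability that $t$ lies in a given interval of length $2b\rho$ by $O(b/(\tau\sqrt K))$. Choose $K$ so that $t$ is within $b\rho$ of $\{-a,0,a\}$ with probability at most $\eta/2$. Every other bad value has $[t-b\rho,t+b\rho]\subset F$. By Chebyshev's inequality and (13), these values have probability at most $2fb^5\le\eta/2$. If $\rho=0$, the bound on bad values is (13) itself.

The statement about empirical laws follows from Hoeffding's inequality and a union bound over the at most $N^K$ sets $L$. It excludes $\rho=0$, since all rare patterns would then be bad.

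(ii) Storing a rare pattern requires $|u\cdot x^\mu|\ge d_{\sigma_\mu}(t_\mu)$. Sum over $\mu$, and apply Lemma 1 with zero costs to each of the polynomially many matrices $X'$.

(iii) At bad sites put $c_\mu(\pm)=A$. Elsewhere put $c_\mu(\pm)=\min\{d_\pm(t_\mu)-(b-\epsilon),A\}$, except that $c_\mu(+)=\infty$ at outer sites. There are at most $2\eta n$ bad sites, and $\eta b\to0$. The first two inequalities of (11) therefore give
$$n(b-\epsilon)+c(\sigma)\le n\ell+U'(\sigma)+o(n),$$
where $U'$ is defined from $X'$ as $U$ is from $X$.

Round the finite costs down to multiples of $\epsilon$. The rounded costs at site $\mu$ are a function of $(x^\mu_j)_{j\in L}$, and there are polynomially many choices of $L$ and of this function. For each choice, Lemma 1 applies to $X'$ conditionally on the columns in $L$. A union bound yields
$$b-\ell\le3\epsilon+\Gamma(c)+o(1),$$
that is, $\Gamma(c)\ge\Psi+2\epsilon-o(1)$.

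Every site has $c_\mu(+)+c_\mu(-)\ge\min(\delta_+,A)$, and at least $(\omega-\eta)n$ sites have an infinite cost. By (10), both $\psi(\min(\delta_+,A))$ and $\chi(1-\omega)$ are at least $\Psi+\epsilon$. The first bound forces $\delta<A$. The second keeps $1-\omega$ away from zero, so inner values exist and $\delta>0$. ∎

### D. A sufficient condition for storage

We first prescribe the fields of the rare patterns.

**Lemma 3.** *Fix costs whose finite values are $O(1)$. W.h.p. there are $\sigma$ with $c(\sigma)<\infty$ and $u_*$ in the row space of $\hat X$, both depending only on $X$ and the costs, such that $u_*\cdot x^0=0$,*
$$u_*\cdot x^\mu=\sigma_\mu[b+3\epsilon+c_\mu(\sigma_\mu)]\quad\text{for all rare }\mu,$$
*and*
$$1-O(1/b)\le|u_*|\le\big(b-\Gamma(c)+4\epsilon+o(1)\big)/\ell.\tag{15}$$
*The same holds with $X$ in place of $\hat X$, without the condition involving $x^0$.*

*Proof.* Let $\sigma$ maximise $U-c$, and let $y$ be the vector of prescribed values, with $y_0=\sigma_0=0$. Take $u_*=N^{-1}\hat X^TG^{-1}y$, where $G=\hat X\hat X^T/N$. Then $|u_*|^2=y^TG^{-1}y/N$.

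By (7), $\|G-I\|=O(1/b)$, so $G^{-1}=I-(G-I)+O(b^{-2})$. Also $|y-b\sigma|=O(\sqrt n)$ and $U(\sigma)=O(n)$, and
$$\sigma^T(G-I)\sigma=2U(\sigma)/b+O(n/b^2).$$
It follows that
$$y^TG^{-1}y=nb^2+2b\,[3\epsilon n+c(\sigma)-U(\sigma)]+O(n).$$
Take the square root and use Lemma 1. The computation without $x^0$ is identical. ∎

The common patterns are then corrected by a truncation scheme of Lyubarskii and Vershynin [19], modified to leave the rare fields unchanged.

**Lemma 4.** *Let $u_0$ be a unit vector independent of the common patterns. In case (B), assume it lies in the row space of $\hat X$. W.h.p. there is a unit vector $u$ such that $|u-u_0|=O(\sqrt\eta)$, the vector $\hat Xu$ equals $\hat Xu_0$ times a scalar $1+O(\sqrt\eta)$, and $|u\cdot x^\nu|\le b+\epsilon$ for all common $\nu$.*

*Proof.* We first show that $\mathbb E_xe^{\pm bu_0\cdot x}=O(e^{b^2/2})$. This is immediate for Gaussian $x$. In case (B), $\ln\mathbb Ee^{yx_1}\le y^2/2+O(|y|^3)$, so it suffices to show $\|u_0\|_3^3=O(b^{-3})$.

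W.h.p. all inner products of columns of $\hat X$ are within $O(\sqrt{n\ln N})$ of $n\delta_{ij}$. Any $\lfloor N^{1/4}\rfloor$ columns therefore form a matrix of norm at most $\sqrt{2n}$. By (7), $u_0$ is a combination of rows whose coefficient vector has norm at most $\sqrt{2/N}$. Its $\lfloor N^{1/4}\rfloor$ largest coordinates thus have Euclidean norm $O(1/b)$. The others are at most $N^{-1/8}$ in modulus. This proves the claim.

Consequently $\Pr_x(|u_0\cdot x|>b+y)=O(fe^{-by})$ for $y\ge0$. Let $R_0$ be the vector of signed overshoots of the common fields $u_0\cdot x^\nu$ beyond $[-b-\epsilon/2,b+\epsilon/2]$. By Chebyshev's inequality, w.h.p. $R_0$ has at most $\eta N$ non-zero entries and $|R_0|^2\le\eta N$.

Put $k=\lfloor N/b^3\rfloor$. There are $e^{O(N/b)}$ sets of at most $2k$ common patterns. By (7), w.h.p. each of them, together with the rows of $\hat X$, has $\|G-I\|\le1/3$.

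Suppose $R_i$ is supported on a set $I_i$ of $k$ common patterns. Let $\Delta_i$ be the shortest vector with $\hat X\Delta_i=0$ and fields $-R_i$ on $I_i$. Then $|\Delta_i|^2\le\frac32|R_i|^2/N$. Its fields on any $k$ other common patterns have norm at most $\frac13\cdot\frac32|R_i|$.

Let $I_{i+1}$ index the $k$ largest of its fields outside $I_i$, in modulus, and let $R_{i+1}$ consist of those fields. Then $|R_{i+1}|\le|R_i|/2$. The common fields of $\Delta_i$ equal $R_{i+1}-R_i$, up to an error of at most $|R_{i+1}|/\sqrt k$ in each entry.

The sum $\Delta=\sum_i\Delta_i$ has norm $O(\sqrt\eta)$ and satisfies $\hat X\Delta=0$. Its common fields equal $-R_0$, up to $|R_0|/\sqrt k=o(1)$ in each entry. Take $u=(u_0+\Delta)/|u_0+\Delta|$. ∎

Now suppose that
$$\ell=b-\Psi+6\epsilon,\qquad\Gamma(c)\ge\Psi-\epsilon-o(1).\tag{16}$$
Then $|u_*|\le1-\epsilon/(2b)$. Applying Lemma 4 to $u_*/|u_*|$ gives a unit vector $u\perp x^0$ with
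$$|u\cdot x^\nu|\le b+\epsilon\ \ (\text{common}),\qquad u\cdot x^\mu=\kappa\,\sigma_\mu[b+3\epsilon+c_\mu(\sigma_\mu)]\ \ (\text{rare}),\tag{17}$$
for a single number $\kappa$ with $1\le\kappa\le1+O(1/b)$.

It remains to remove the threshold when $m\ne0$. In the solutions constructed below for (G) and (B), the quantities $\theta$, $\sum_jw_j$ and all fields are bounded uniformly in $N$. The fields also stay uniformly away from $-a,0,a$. Add $(M/N)(1,\dots,1)$ to $w$, with the bounded number $M$ chosen so that $(m/\sqrt v)\sum_jw_j=\theta$, and renormalise. W.h.p. all fields change by an amount of order at most $\sqrt{\ln N/N}$. The result is a solution with $\vartheta=0$.

## III. Results

The storage probability is non-increasing in $\alpha$. To prove that the excess is at least $\Psi$, it therefore suffices to store the patterns w.h.p. at $\ell=b-\Psi+6\epsilon$, for every small $\epsilon$.

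To prove that it is at most $\Psi$, we set $\ell=b-\Psi-5\epsilon$. If the storage probability failed to vanish along a sequence $f\to0$, then each such $f$ would admit, for arbitrarily large $N$, a solution with all the properties in Lemma 2. We derive a contradiction from such a sequence of solutions.

**Theorem 1.** *For each of (G), (B), (C) and every choice of $\gamma(f)$, the excess is at least $0$ and at most $P_*$. Moreover,*
$$\sup_\gamma\alpha_c=\frac1{f\,(b-P_*+o(1))^2}.$$

*Proof.* For $\Psi=P_*$, (12) contradicts $\psi\le P_*$. This covers (C) because Lemma 2 holds simultaneously for all widths.

For the lower bound use (17) with $\Psi=0$, $c_\mu(+)=\infty$ and $c_\mu(-)=0$. All rare fields of $w=u$ coincide and lie at least $2\epsilon$ below every common field. Choose $\theta$ to place them at $a-\min(a/2,\epsilon)$, with $a(w)$ in place of $a$ for (C).

Theorems 2 and 3 show that the excess $P_*$ can be approached, which gives the last statement and (1). ∎

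For comparison, the replica-symmetric expression is
$$1/\alpha_{RS}=\min_\theta\{f\,\mathbb E\operatorname{dist}(z+\theta,F)^2+(1-f)\,\mathbb E\operatorname{dist}(z+\theta,F^c)^2\}.$$
At $a=2b$ and $\theta=-b$, the quantity minimised equals $f(b^2-2b\,\mathbb E|z|+O(1))$. Replica symmetry thus predicts an excess of at least $\sqrt{2/\pi}=0.797\ldots$, which is too large.

### A. Correlated patterns

With correlations, the peak is a truncated parabola whose width in $a$ is of order $\sqrt b$.

**Theorem 2.** *For (C), if $(a-2b)/\sqrt b\to q\in[-\infty,\infty]$, the excess is*
$$\Psi=\max\Big\{0,\;P_*-\frac{(1+S^2)^2}{16S^2}\,q^2\Big\}.$$

*Proof.* The matrix $D$ is tridiagonal. Its off-diagonal entries are $-S/(1+S^2)$, and its diagonal vanishes except at the two ends. Hence $\|D\|=O(1)$, $\operatorname{tr}D/N\to0$ and
$$\operatorname{tr}D^2/N\to\Lambda^2:=2S^2/(1+S^2)^2.$$
The claim is that $\Psi=(P_*-q^2/8\Lambda^2)_+$.

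The row space $V$ of $X$ is a uniformly random subspace of dimension $n$. Concentration on the sphere, with a union bound over a $1/4$-net of size $9^n$, shows that w.h.p.
$$u_1^TDu_1=O(1/b),\qquad|Du_1|=\Lambda+O(1/b)\qquad\text{for all unit }u_1\in V.\tag{18}$$

*Upper bound.* Here $\rho=1$, $u=w$, and the constant $t=\theta$ is not bad. By (12), $a(w)=2b+O(1)$. Hence $\sqrt b\,|w^TDw|\to|q|$.

Let $\varphi$ be the angle between $w$ and $u_1=X^T\sigma/|X^T\sigma|$. By (11),
$$b-\epsilon\le(\ell+P_*+\epsilon+o(1))\cos\varphi,$$
so $b\varphi^2/2\le P_*-\Psi-3\epsilon+o(1)$. On the other hand, $|w-u_1|\le\varphi$ and (18) give $|w^TDw|\le2\Lambda\varphi+O(1/b)$. Together these yield $q^2/8\Lambda^2\le P_*-\Psi-3\epsilon$, a contradiction.

*Lower bound.* By Theorem 1 we may assume $\Psi>0$. Take $u_*\in V$ from Lemma 3 with zero costs, so that
$$|u_*|\le1-(P_*-\Psi+2\epsilon-o(1))/b.$$
Let $u_1=u_*/|u_*|$, and let $u_2$ be the unit vector along the component of $Du_1$ orthogonal to $V$. By (18), the component inside $V$ has norm $O(1/b)$, so $u_2^TDu_1=\Lambda+O(1/b)$.

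For $u_0=u_1\cos\varphi+u_2\sin\varphi$ with $\varphi=O(b^{-1/2})$, we obtain
$$a(u_0)=2b+\sqrt b\,\big(q+2\Lambda\varphi\sqrt b+o(1)\big).$$
By continuity, some $\varphi=-(q+o(1))/(2\Lambda\sqrt b)$ gives $a(u_0)=2b+4\epsilon$ exactly. For this angle $\cos\varphi=1-(P_*-\Psi+o(1))/b$. The rare fields of $u_0$ are therefore $\pm(b+3\epsilon)$ times a factor between $1+\epsilon/b$ and $1+O(1/b)$.

Lemma 4 turns $u_0$ into a unit vector $w$ with $a(w)=2b+4\epsilon+o(1)$. Its common fields have modulus at most $b+\epsilon$. Its rare fields have modulus between $b+3\epsilon$ and $b+O(1)$. The threshold $\theta=-a(w)/2$ stores all patterns. ∎

### B. Biased patterns

For independent inputs, the shape of the peak is given by the SK model in a field. The two ensembles agree when the plateau is too wide and differ when it is too narrow.

**Theorem 3.** *Put $r=(1+|m|)/2$ in case (B).*

*(a) For (G) and (B), if $a-2b\to s\in(0,\infty]$, the excess is $\psi(s)$.*

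*(b) For (G), if $\limsup(a-2b)<0$, the excess is $0$.*

*(c) For (B), if $\limsup(a-2b)\le0$ and $a/2b\to\lambda\in(0,1]$, the excess is $\psi(s_\lambda)$, where*
$$s_\lambda=2\sqrt{(\lambda^{-2}-1)/v}.$$

*(d) For (B), if $a/b\to0$, the excess is at most $\chi(r)$. It equals $\chi(r)$ at $\gamma=1$. It is $0$ if $\gamma$ stays bounded away from $1$.*

By (9), $0<\chi(r)<P_*$. The peak at unit gain is thus of the same order as the main peak, and strictly lower.

*Proof of the upper bounds.* In (a), $\rho\le1$ gives $\delta\ge a-2b+2\epsilon$, which contradicts (12). In (b), $\delta=a-2b+2\epsilon<0$ for small $\epsilon$, which again contradicts (12).

In (c) and (d), (12) gives $\rho=a/(2b+O(1))$. It also shows that inner values have a probability bounded away from zero. Along a subsequence, $t-\theta$ converges in law to a sum of independent terms
$$Z=\beta_0z+\sum_{j\ge1}\beta_jx_j,\qquad\sum_{j\ge0}\beta_j^2=\lim(1-\rho^2).$$
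To see this, order the weights by size, take coordinatewise limits, and apply Lindeberg's central limit theorem to the remainder.

The two values of $x_j$ are $2/\sqrt v$ apart, and diameters of supports add under independent sums. The support of $Z$ therefore has diameter at least $2\sqrt{\operatorname{Var}Z/v}$. It consists of two points only if $Z$ reduces to a single term $\beta_jx_j$.

In (c), $\rho\to\lambda$. Inner and outer values are more than $a\to\infty$ apart, while $\operatorname{Var}t\le1$. So $\omega\to0$, and an interval of length $\rho\delta$ carries all but $o(1)$ of the law of $t$. The diameter bound gives $\delta\ge s_\lambda-o(1)$, which contradicts (12).

In (d), $\rho\to0$, so inner values are within $o(1)$ of $-a/2$. An outer value satisfies
$$t-\tfrac32a=\rho\,[d_-(t)-(b-\epsilon)]-\tfrac12\rho\delta.$$
By (11) and Lemma 2(i), the bracket is positive and sums to $O(n)$ over the outer rare patterns. It thus exceeds $\rho^{-1/2}$ for only $o(n)$ of them. By Lemma 2(i) again, $t$ is within $o(1)$ of $\{-a/2,3a/2\}$ with probability $1-o(1)$.

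Hence $Z$ has variance one and at most two values, so it has the law of $\pm x_1$. It follows that $2a\to2/\sqrt v$, which means $\gamma\to1$. It also follows that $1-\omega\le r+o(1)$. The first conclusion is a contradiction when $\gamma$ stays away from $1$. The second contradicts (12) when $\Psi=\chi(r)$.

*Proof of the lower bounds.* Theorem 1 covers the cases with zero excess. In the others we take
$$w=(\pm\sqrt{1-\rho^2},\,\rho u),\qquad t=\theta+w_1x_1,$$
and construct $u$ from the last $N-1$ coordinates. We choose $\rho$, $\theta$ and the sign so that $a\ge2\rho b$ and every value of $t$ has $d_\pm(t)\ge b+2\epsilon$. The costs
$$c_\mu(\pm)=d_\pm(t_\mu)-(b+2\epsilon)$$
depend only on first coordinates, on which we condition.

If (16) holds and the finite costs are $O(1)$, then (17) stores all patterns. Indeed, common fields stay at least $\rho\epsilon$ away from $F$. Rare fields pass an edge of $F$ by between $\rho\epsilon$ and $O(\rho)$, which is less than $a/2$. It remains to make the choices.

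In (a), with $s<\infty$ and $\epsilon<s/8$, take $\rho=1$ and $\theta=-(b+2\epsilon)$. The costs are $(0,a-2b-4\epsilon)$, so $\Gamma(c)\ge\psi(s)-o(1)$.

In (c), continuity provides $\rho\in(0,1)$ with
$$a=2\rho(b+2\epsilon)+2\sqrt{(1-\rho^2)/v},$$
and necessarily $\rho\to\lambda$. Place the two values of $t$ at $-\rho(b+2\epsilon)$ and $-a+\rho(b+2\epsilon)$. At each site one cost is zero and the other is $s_\lambda+o(1)$. Hence $\Gamma(c)=\psi(s_\lambda)+o(1)$.

In (d), $\gamma=1$ means $a=1/\sqrt v$. Take $\rho=a/(2b+6\epsilon)$. Place the more frequent value of $t$ at $-a/2$, where both costs equal $\epsilon$. With a suitable sign of $w_1$, the other value is
$$-a/2+2a\sqrt{1-\rho^2}=3a/2-O(\rho^2).$$
There $c_\mu(+)=\infty$ and $c_\mu(-)=\epsilon-O(\rho)$. Hence $\Gamma(c)\ge\chi(r)-\epsilon-o(1)$. ∎

The constructions in (c) and (d) put a finite part of the norm on a single coupling. This changes the effective gain of all the other couplings. A calculation that treats the local field as Gaussian misses such solutions.

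**Corollary.** *Fix the parameters of one of the following pairs of ensembles. For all sufficiently small $f$, no rescaling $\gamma\mapsto\kappa\gamma$, even with $\kappa$ depending on $f$, maps one capacity curve onto the other:*

1. *two ensembles (B) with $|m_1|\ne|m_2|$;*
2. *an ensemble (C) and an ensemble (G).*

*Proof.* Suppose such factors exist along a sequence $f\to0$.

In the first case, Theorem 3 shows that the excess is $P_*$ at $a=2b$, and that this value requires $a/2b\to1$. Matching the main peaks forces $\kappa\to\sqrt{v_1/v_2}\ne1$. The peak at $\gamma=1$ is then mapped to a point of zero excess.

In the second case, choose two values of $q$ with positive excess in Theorem 2. By Theorem 3(a,b), a single factor would have to bring both widths within $O(1)$ of $2b$. This is impossible, since their ratio differs from one by an amount of order $b^{-1/2}$. ∎

## IV. Conclusions

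At strong output bias, the advantage of the reversed wedge over the sign function is governed by the SK ground state. The main peak lies at $\gamma\sim1/(2b\sqrt v)$. Its excess is the same for all three input ensembles, which supports the view of [3] that the outputs determine the best attainable performance. The dependence on the gain is sensitive to the inputs. In particular, the scaling law of [3] fails for biased binary inputs when $f$ is small enough.

It is natural to regard the main peak as the continuation of the lower-gain maximum found numerically in [3]. Our theorems are asymptotic, however, and do not follow it to moderate bias. They do not resolve variations of relative size $o(1/b)$, where we expect the other maximum of [3] to lie. The structure of the jump at $a=2b+o(1)$ for (G), and the profile of the peak around $\gamma=1$ for (B), also remain open.
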